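# Hardness of Exact and Correctly Rounded Laplacian Solving

Claude

*Autonomous unpublished manuscript*

**Abstract.** The escape probability $\mathbb P(s,t,p)$ is the probability that a random walk from $s$ reaches $t$ before $p$. Recent algorithms approximate it within a factor $e^{\epsilon}$, even for floating-point edge weights. We study the cost of asking for more.

For undirected graphs with polynomially bounded integer weights, computing the escape probabilities from all starting vertices exactly has the same bit-complexity exponent as integer matrix multiplication. For floating-point weights, approximating them in time $\widetilde O(n^{\tau}+n\log\frac1\epsilon)$ with $\tau<8/3$ would improve the best known rectangular matrix multiplication.

Correct rounding must decide whether $\mathbb P(s,t,p)\ge 1/2$. We prove unconditionally that this bit requires $\Omega(n^2)$ randomized communication when the edges of a graph with polynomially bounded weights are split between two players. Finding it for all $s$ in almost-linear time on unweighted undirected graphs would solve directed unweighted all-pairs shortest paths with the exponent of matrix multiplication. For floating-point weights, finding it is polynomial-time equivalent to approximating arbitrary floating-point determinants.

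## 1 Introduction

Laplacian solvers usually bound their error in a norm, which says little about the small entries of a solution. Chen, Ghadiri, Nguyen, Peng and Yang [CGN+24] asked for a relative guarantee on every entry. For an $n$-vertex graph with $L$-bit floating-point weights, they compute $\mathbb P(s,t,p)$ for all $s$ within a factor $e^\epsilon$ in $\widetilde O(n^3(L+\log\frac1\epsilon))$ bit operations. Almost-linear time is now known for undirected graphs with polynomially bounded integer weights and inverse-polynomial $\epsilon$ [FGY25].

In this paper, we prove limits on two natural strengthenings of these results.

The first is to make precision free. For polynomially bounded integer weights, Storjohann's lifting algorithm [S05] finds the exact answer at the cost of a matrix multiplication. We show that this is optimal.

**Theorem 1.1.** *Let $\tau>2$. Suppose that, for connected undirected graphs with $n$ vertices and integer weights in $[1,n^2]$, the escape probabilities from all $s$ can be computed within a factor $e^\epsilon$, for $\epsilon=n^{-n}$, in $\widetilde O(n^\tau)$ bit operations. Then two $n\times n$ matrices with $O(\log n)$-bit integer entries can be multiplied in $\widetilde O(n^\tau)$ bit operations.*

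Together with [S05], this shows that solving one Laplacian system exactly, solving one general integer system exactly, and multiplying integer matrices all have the same bit-complexity exponent, for $O(\log n)$-bit entries. Output size does not explain this, since all three outputs have $\widetilde O(n^2)$ bits.

For such weights, exact solving followed by division takes time $\widetilde O(n^\tau+n\log\frac1\epsilon)$ for every $\tau$ above the matrix multiplication exponent $\omega$. The authors of [CGN+24] leave open whether lifting can be carried over to floating-point weights. Our second result shows that these weights encode larger matrix products.

**Theorem 1.2.** *Let $2<\tau<4$. Consider connected undirected graphs whose weights are powers of two with $O(\log n)$-bit exponents. Suppose that the escape probabilities from all $s$ can be computed within a factor $e^\epsilon$ in $\widetilde O(n^\tau+n\log\frac1\epsilon)$ bit operations. Then 0/1 matrices of dimensions $N\times N^{4/\tau-1}$ and $N^{4/\tau-1}\times N$ can be multiplied over the integers in $\widetilde O(N^2)$ bit operations.*

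Recent preprints give $\omega\le 9/4$ [O26] and almost-quadratic multiplication for inner dimension up to $N^{1/2}$. The exponent $1/2$ is claimed to be optimal for arithmetic circuits; see [BG26, Section 1]. If it is also optimal for bit operations, then floating-point weights force $\tau\ge 8/3$, while integer weights allow every $\tau>9/4$.

The second strengthening is correct rounding, the standard guarantee for elementary floating-point operations. Rounding toward zero, at any precision, reveals whether $\mathbb P(s,t,p)\ge1/2$. We call this the *comparison bit* of $s$. Our first bound for it is unconditional, and tight up to a factor $\log n$.

**Theorem 1.3.** *Let the edges of a connected undirected $n$-vertex graph with integer weights $n^{O(1)}$ be divided between two players. Every randomized protocol that finds the comparison bit of a given vertex with probability at least $2/3$ exchanges $\Omega(n^2)$ bits, regardless of the number of rounds.*

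On the same instances, an $e^\epsilon$ approximation needs only $O(n\log^2\frac n\epsilon)$ bits. Our remaining results concern running time.

**Theorem 1.4.** *Let $\tau\ge1$. Suppose that all comparison bits of a connected unweighted undirected graph with $m$ edges can be found in $O(m^\tau)$ bit operations. Then for every $\eta>0$ there are randomized algorithms for:*

1. *all-pairs shortest paths (APSP) in directed unweighted graphs, and minimum witnesses of Boolean matrix products, in time $O(n^{\tau\omega+\eta})$;*
2. *minimum witnesses of Boolean convolutions, in time $O(n^{\tau+\eta})$.*

The classical exponents are at least $2.5$ for the first two problems [Z02, CKL07] and $1.5$ for the third [LP18]. We know of no algorithms attaining the exponents $\omega$ and $1$.

**Theorem 1.5.** *For $L$-bit floating-point inputs, the following problems are equivalent under deterministic polynomial-time Turing reductions:*

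- *(a) finding one comparison bit in a connected undirected graph;*
- *(b) correctly rounding an escape probability in a directed graph to $L$ significant bits;*
- *(c) approximating every entry of the inverse of an arbitrary nonsingular matrix within a factor $e^{2^{-L}}$;*
- *(d) approximating an arbitrary determinant within a factor $e^{2^{-L}}$.*

*A deterministic polynomial-time algorithm for any of them gives one for testing whether a symbolic determinant is identically zero.*

In our graphs, the comparison bits are determined by the signs of $\mathbf L^\dagger(e_t-e_p)$, where $\mathbf L$ is the Laplacian. The hardness in Theorems 1.3–1.5 therefore also applies to entrywise approximate Laplacian solving with a single negative entry on the right-hand side.

Our running-time results are reductions, not unconditional lower bounds. We state them as implications because several standard fine-grained hypotheses have recently been refuted [AV26, BG26]. We prove no lower bound for approximating the escape probabilities themselves with constant $\epsilon$.

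Section 2 fixes notation, and Section 3 turns linear circuits into undirected graphs. Section 4 proves the results for integer weights, and Section 5 those for floating-point weights.

### 1.1 Discussion and Related Work

In [CGN+24], a path attached to a hub illustrates exponentially small escape probabilities. We use such a path to store data.

**Example 1.6.** Consider a directed graph in which each edge named below is taken with probability $1/10$, and all remaining probability goes to $p$. On the path $a_2\to a_1\to a_0=t$, the escape probabilities are $0.01$, $0.1$ and $1$. Give $b_1$ edges to $a_0,a_2$, and give $b_2$ edges to $a_0,a_1$. Their escape probabilities are $0.101$ and $0.110$. A vertex with edges to $b_1,b_2$ then has escape probability $0.0211$, which displays the product
$$\begin{pmatrix}1&1\end{pmatrix}\begin{pmatrix}1&0&1\\1&1&0\end{pmatrix}=\begin{pmatrix}2&1&1\end{pmatrix}.$$

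This is Kronecker substitution. Potechin and Shallit [PS20] similarly use positions on a path to record vertex names in a unary automaton. Two obstacles separate the example from our theorems. An undirected walk can move backward, which corrupts the digits. Also, a comparison reveals a late digit only if all earlier digits cancel.

**Lower bounds for entrywise approximation.** Ghadiri, Nguyen and Yang [GNY26] reduce weighted APSP to approximating the entire inverse of a diagonally dominant floating-point matrix. Their reduction needs all columns of the inverse. Our graph problems involve a single system.

**Linear systems and matrix multiplication.** Whether one linear system is as hard as matrix multiplication is a classical question in the arithmetic model [BCS97, Chapter 16]. Theorem 1.1 answers its bit-complexity analogue, but not the arithmetic question. Bafna and Vyas [BV21] obtain hardness for general systems from a conjecture about rank. Kyng and Zhang [KZ17] reduce general systems to classes slightly broader than Laplacians. Musco et al. [MNS+18] reduce triangle detection to accurate spectral sums and to computing all effective resistances.

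**Fast matrix multiplication.** The cancellations in Strassen-type algorithms are an obstacle in [CGN+24]. We exploit them in Theorem 1.4 by building such an algorithm into the graph. Reading a minimum from the leading term of a sum of powers is Yuval's idea [Y76].

**Communication.** Quadratic bounds are known for general linear systems; see [VWW20]. Theorem 1.3 needs only one bit of a Laplacian solution. Its proof combines the spectral bound for inner product [CG88] with smoothing in the spirit of generalized discrepancy [Sh11]. We show that the middle coefficient of a sum of polynomial products stays hard when all earlier coefficients are revealed. If the later ones were also revealed, fingerprinting as in [AW09] would check it cheaply.

**Floating-point determinants.** Problem (d) belongs to Demmel's study of accurate computation with long exponents [D02]. We know of no polynomial-time algorithm for it, even a randomized one. Its link to identity testing uses a standard substitution [ABKM09].

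## 2 Preliminaries

We assume that every vertex can reach $t$ or $p$. The *bias* of a vertex is
$$\beta(s)=2\,\mathbb P(s,t,p)-1 .$$
It is the unique function with $\beta(t)=1$ and $\beta(p)=-1$ that is harmonic at every other vertex $v$, meaning that $\sum_u w(v,u)(\beta(v)-\beta(u))=0$. The comparison bit says whether $\beta(s)\ge0$. For $\epsilon\le1$, an $e^\epsilon$ approximation of $\mathbb P(s,t,p)$ gives $\beta(s)$ with additive error at most $4\epsilon$.

We count bit operations on a random-access machine, and $\widetilde O$ hides polylogarithmic factors. Algorithms may be randomized, with success probability $2/3$. In that case our reductions repeat each call logarithmically many times and take a majority vote on the decoded answers. The exponent $\omega$ is defined by bilinear rank, and is the same over $\mathbb Q$ and $\mathbb C$ [BCS97].

**Minimum witnesses.** For Boolean matrices $X,Y$, the minimum witness of $(i,j)$ is the least $k$ with $X_{ik}=Y_{kj}=1$. For Boolean vectors $x,y$, the minimum witness of $i$ is the least $j$ with $x_{i-j}=y_j=1$.

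**Floating-point numbers.** An $L$-bit floating-point number is $a2^b$ for integers $|a|,|b|<2^L$. Correct rounding of $x\ge 0$ to $L$ significant bits means rounding toward zero: it returns the largest $a2^b\le x$ with integers $0\le a<2^L$ and $b$. A multiplicative approximation of a signed number must have the correct sign, and must be zero when the number is zero.

## 3 Graph Associated with a Linear Circuit

We first remove signs using Gremban's double cover [G96], with an added hub.

**Definition 3.1.** Let $K$ be a symmetric matrix with a distinguished index $0$, such that
$$\operatorname{ex}(v):=K_{vv}-\sum_{u\ne v}|K_{uv}|>0\qquad\text{for all }v\neq0 .$$
The graph $G(K)$ has a hub $o$ and two vertices $v^+,v^-$ for each index $v$. We set $t=0^+$ and $p=0^-$. Its edges are as follows.

- If $u\ne v$ and $K_{uv}<0$, the edges $u^+v^+$ and $u^-v^-$ have weight $|K_{uv}|$.
- If $u\ne v$ and $K_{uv}>0$, the edges $u^+v^-$ and $u^-v^+$ have weight $K_{uv}$.
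- The edges $ov^+$ and $ov^-$ have weight $\operatorname{ex}(v)$ if $v\ne0$, and weight $1$ if $v=0$.

**Lemma 3.2.** *If $y_0=1$ and $(Ky)_v=0$ for all $v\ne0$, then $\beta(v^\pm)=\pm y_v$ in $G(K)$. Moreover, $\beta$ is a positive multiple of $\mathbf L^\dagger(e_t-e_p)$.*

*Proof.* Define $f(v^\pm)=\pm y_v$ and $f(o)=0$. For $v\ne0$,
$$(\mathbf Lf)(v^+)=\operatorname{ex}(v)y_v+\sum_{u\ne v}\big(|K_{uv}|y_v+K_{uv}y_u\big)=(Ky)_v=0 .$$
By symmetry, $f$ is also harmonic at $v^-$ and at $o$. Hence $f=\beta$.

It follows that $\mathbf Lf=\gamma(e_t-e_p)$, where $2\gamma=f^\top\mathbf Lf>0$. The graph is connected and the entries of $f$ sum to zero, so $f=\gamma\mathbf L^\dagger(e_t-e_p)$. ∎

### 3.1 Least-Squares View

With polynomially bounded weights, damping the backward steps would protect only the first few digits. We cancel their effect exactly by passing to the normal equations.

**Definition 3.3.** A *circuit* with integer base $q$ has an ordered set of gates, beginning with gate $0$, and a strictly lower triangular integer matrix $A$. Its values are given by
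$$y_0=1,\qquad q\,y_v=\sum_{u<v}A_{vu}y_u\quad(v\ne0).$$
It has *load* at most $\Delta$ if every absolute row sum and column sum of $A$ is at most $\Delta$.

**Lemma 3.4.** *Consider a circuit with load at most $\Delta$ and base $q\ge3\Delta$. Let $E=I-e_0e_0^\top$ and*
$$K=(qE-A)^\top(qE-A)=q^2E-q(A+A^\top)+A^\top A. \tag{1}$$
*Then $G(K)$ is defined, has integer weights at most $q^2+\Delta^2$, and satisfies $\beta(v^+)=y_v$ for every gate $v$.*

*Proof.* The expansion in (1) uses $EA=A$. For $v\ne 0$, we have $q^2\le K_{vv}\le q^2+\Delta^2$ and
$$\sum_{u\ne v}|K_{uv}|\le 2q\Delta+\Delta^2\le\tfrac79q^2. \tag{2}$$
This gives $\operatorname{ex}(v)>0$ and the bound on the weights. The circuit equations say $(qE-A)y=0$, so $Ky=0$ and Lemma 3.2 applies. ∎

From now on, we use the same symbol for a gate and its value.

## 4 Integer Edge Weights

### 4.1 Exact Solving

Lemma 3.4 makes Example 1.6 undirected. However, writing down the graph requires $A^\top A$, which is itself a matrix product. We avoid this circularity by sharing each such product among many graphs.

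**Lemma 4.1.** *Let $n\ge4$ be a power of two and $X,Y\in\{0,1\}^{n\times n}$. Given also $X^\top X$ and $Y^\top Y$, we can compute $XY$ with $\widetilde O(n^2)$ bit operations and one call, on $6n+1$ vertices, to the algorithm assumed in Theorem 1.1.*

*Proof.* Let $q=4n$, and let all indices range over $\{0,\dots,n-1\}$. Take $a_0$ as gate $0$ and set
$$q\,a_j=a_{j-1}\ \ (j\ge1),\qquad q\,b_k=\sum_jY_{kj}a_j,\qquad q\,c_i=\sum_kX_{ik}b_k .$$
The load is at most $n+1\le q/3$. Since $a_j=q^{-j}$,
$$q^{n+1}c_i=\sum_j(XY)_{ij}\,q^{n-1-j}. \tag{3}$$
The entries of $XY$ are smaller than $q$, so row $i$ consists of the base-$q$ digits of this integer.

The matrix $A^\top A$ has two nonzero blocks. On the $a$-gates it is $Y^\top Y$ plus a fixed diagonal matrix, and on the $b$-gates it is $X^\top X$. We can therefore build $G(K)$ from (1) in $\widetilde O(n^2)$ bit operations. It has $6n+1$ vertices and weights at most $16n^2+(n+1)^2\le(6n+1)^2$.

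The call has $\epsilon=(6n+1)^{-(6n+1)}\le q^{-n-1}/16$. By Lemma 3.4, it gives the integer (3) with error at most $1/4$, so rounding recovers it. ∎

*Proof of Theorem 1.1.* Splitting entries into signs and bits reduces the task to $O(\log^2 n)$ products of 0/1 matrices. Let $T(N)$ be the cost of one such product in dimension $N$, a power of two. Since $\tau>2$, we can fix a power of two $k$ with $2k^2<k^\tau$.

If $N<4k$, multiply directly. Otherwise, divide each factor into $k^2$ blocks of dimension $N/k$. For each of the $2k^2$ blocks $Z$, compute $Z^\top Z$ recursively. This is again a product of 0/1 matrices. Then obtain all $k^3$ block products from Lemma 4.1 and add them. We get
$$T(N)\le 2k^2\,T(N/k)+\widetilde O(N^\tau).$$
The cost per level decreases geometrically with ratio $2k^{2-\tau}<1$. Hence $T(N)=\widetilde O(N^\tau)$. ∎

### 4.2 Communication for One Bit

Let $X,Y\in\{0,1\}^{n\times n}$ be independent and uniform, with indices starting at $0$. Define
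$$f_\ell=\sum_k\sum_{i+j=\ell}X_{ki}Y_{kj}\in\{0,\dots,n^2\},\qquad f=(f_0,\dots,f_{n-1}).$$
Write $\chi(x)=e^{2\pi\mathrm ix}$. A *rectangle* is an event of the form $\{X\in\mathcal X,\ Y\in\mathcal Y\}$. The important feature of the next bound is that it depends only on the last frequency.

**Lemma 4.2.** *For every rectangle $R$ and every $\xi\in[-\frac12,\frac12]^n$,*
$$\big|\mathbb E[\mathbf 1_R\,\chi(\xi\cdot f)]\big|\le\cos(\pi\xi_{n-1}/2)^{n^2}.$$

*Proof.* Reverse the order of the columns of $Y$. The matrix $(\chi(\xi\cdot f))_{X,Y}$ is then the $n$-th Kronecker power of
$$\Phi[x,y]=\chi\Big(\sum_{i\le j}\xi_{n-1-j+i}\,x_iy_j\Big),\qquad x,y\in\{0,1\}^n .$$

We factor $\Phi$ by changing $x$ into $y$ one coordinate at a time. Let $F_i[u,u']$ be zero unless $u$ and $u'$ agree outside coordinate $i$. In that case, let
$$F_i[u,u']=\chi\Big(u_i\sum_{j>i}\xi_{n-1-j+i}\,u_j\Big)\,\chi(\xi_{n-1}u_iu'_i).$$
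Entry $(x,y)$ of $F_{n-1}\cdots F_0$ has only one nonzero term. In that term, the row index of $F_i$ is $(x_0,\dots,x_i,y_{i+1},\dots,y_{n-1})$. Multiplying the phases gives $F_{n-1}\cdots F_0=\Phi$.

Each $F_i$ is a diagonal unitary matrix times an operator that applies
$$H=\begin{pmatrix}1&1\\1&\chi(\xi_{n-1})\end{pmatrix}$$
to coordinate $i$. The eigenvalues of $HH^*$ are $2\pm2\cos(\pi\xi_{n-1})$, so $\|H\|_2=2\cos(\pi\xi_{n-1}/2)$. It follows that $\|\Phi^{\otimes n}\|_2\le\|H\|_2^{n^2}$.

The indicator vectors of $\mathcal X$ and $\mathcal Y$ have norm at most $2^{n^2/2}$. The expectation is therefore at most $4^{-n^2}2^{n^2}\|H\|_2^{n^2}$ in absolute value, as claimed. ∎

We next show that the players cannot tell $f$ from $f+e_{n-1}$, even when one of the two is announced to both of them. Let $\Theta=\{0,\dots,n^2+1\}^n$.

**Lemma 4.3.** *For each $\theta\in\Theta$, let $\Pi_\theta(X,Y)$ be the acceptance probability of a public-coin protocol of cost at most $C$, in which Alice holds $X$ and Bob holds $Y$. If*
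$$\mathbb E[\Pi_f(X,Y)]-\mathbb E[\Pi_{f+e_{n-1}}(X,Y)]\ge\tfrac13,$$
*then $C=\Omega(n^2)$.*

*Proof.* Set $\Pi_\theta=0$ for $\theta\notin\Theta$, and define
$$g(\sigma)=\mathbb E[\Pi_{f+\sigma e_{n-1}}(X,Y)]\qquad(\sigma\in\mathbb Z).$$
This function has finite support and values in $[0,1]$, and $g(0)-g(1)\ge1/3$.

We first bound its high frequencies. For $|\phi|\le\frac12$, let $\widehat g(\phi)=\sum_\sigma g(\sigma)\chi(-\sigma\phi)$. Fix $\xi_{n-1}=\phi$. Integrating the other coordinates of $\xi$ over $[-\frac12,\frac12]$ enforces $f_\ell=\theta_\ell$ for all $\ell<n-1$. Therefore
$$\widehat g(\phi)=\sum_{\theta\in\Theta}\int\mathbb E\big[\Pi_\theta(X,Y)\,\chi(\xi\cdot(f-\theta))\big]\,d\xi_0\cdots d\xi_{n-2}.$$
For fixed $\theta$ and fixed coins, the accepted inputs form a disjoint union of at most $2^C$ rectangles. Lemma 4.2 gives
$$|\widehat g(\phi)|\le|\Theta|\,2^C\cos(\pi\phi/2)^{n^2}. \tag{4}$$

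We now show that low frequencies cannot account for the jump of $g$. Fix a smooth even function $\Psi:\mathbb R\to[0,1]$ that is $1$ on $[-1,1]$ and $0$ outside $[-2,2]$. Let $\psi(x)=\int\Psi(\phi)\chi(x\phi)\,d\phi$, which is a Schwartz function. Choose a constant $0<\phi_0\le\frac14$ with $\phi_0\int|\psi'|\le\frac16$.

Let $\bar g$ be the convolution, over $\mathbb Z$, of $g$ with $\kappa(\sigma)=\phi_0\psi(\phi_0\sigma)$. Since $0\le g\le1$,
$$|\bar g(0)-\bar g(1)|\le\sum_\sigma|\kappa(\sigma+1)-\kappa(\sigma)|\le\phi_0\int|\psi'|\le\tfrac16 .$$
The Fourier transform of $\bar g$ is $\widehat g(\phi)\Psi(\phi/\phi_0)$. By Fourier inversion and (4), for every $\sigma$,
$$|g(\sigma)-\bar g(\sigma)|\le|\Theta|\,2^C\cos(\pi\phi_0/2)^{n^2}.$$
Combining these bounds,
$$\tfrac13\le\tfrac16+2\,(n^2+2)^n\,2^C\cos(\pi\phi_0/2)^{n^2}.$$
Thus $C\ge\Omega(n^2)-O(n\log n)$. ∎

*Proof of Theorem 1.3.* Fix $\theta\in\Theta$, known to both players, and let $q=6n^3$. Use the gates $a_i=q^{-i}$ for $0\le i<n$ as before, followed by
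$$q\,b_k=\sum_iX_{ki}a_i,\qquad q\,b_*=\sum_\ell\theta_\ell a_\ell,$$
$$q\,c_j=c_{j+1}+\sum_kY_{kj}b_k-\mathbf 1[j=0]\,b_*\qquad(j=n-1,\dots,0),$$
where the term $c_n$ is omitted. For $n\ge2$, the load is at most $2n^3$. Lemma 3.4 gives a graph with $6n+3$ vertices and weights $O(n^6)$. For $s=c_0^+$,
$$q^2\beta(s)=\sum_{\ell<n}(f_\ell-\theta_\ell)q^{-\ell}+\sum_{\ell\ge n}f_\ell q^{-\ell}.$$
The last sum is nonnegative and at most $2n^2q^{-n}<q^{-(n-1)}$. Hence $\beta(s)\ge0$ if $\theta=f$, and $\beta(s)<0$ if $\theta=f+e_{n-1}$.

It remains to divide the edges. The matrix $K$ is the sum of the outer products of the rows of $qE-A$.

- Alice knows the rows of the $a$- and $b$-gates. Each has at most one nonzero entry outside the $a$-columns, so its off-diagonal contributions all involve an $a$-gate.
- Bob knows the rows of the $c$-gates, which vanish on the $a$-columns.

Give Alice all edges at copies of $a$-gates, and give Bob the rest. Both know their weights, except that Bob needs the row sums of $X$ to compute $\operatorname{ex}(b_k)$. Alice sends these in $O(n\log n)$ bits.

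A protocol of cost $C$ for the comparison bit thus yields protocols of cost $C+O(n\log n)$ that satisfy the hypothesis of Lemma 4.3. Therefore $C=\Omega(n^2)$. Other vertex counts are obtained by attaching leaves to the hub. ∎

By the usual simulations, a streaming algorithm with $S$ bits of memory needs $\Omega(n^2/S)$ passes to find a comparison bit. An algorithm that sees the graph only through products $\mathbf Lv$, for vectors $v$ of $b$-bit integers, needs $\Omega(n/(b+\log n))$ products.

Approximation is much cheaper on these graphs. By (2), Jacobi iteration for $y$ contracts by $7/9$ in the maximum norm, and $\mathbb P(s,t,p)\in[\frac19,\frac89]$. The players can therefore obtain an $e^\epsilon$ approximation in $O(\log\frac2\epsilon)$ iterations, exchanging $O(n\log\frac n\epsilon)$ bits in each.

### 4.3 Unit Weights

In Section 4.2, the early digits were cancelled by announcing them. Here a fast multiplication algorithm supplies the cancellation.

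**Definition 4.4.** An integer matrix is *$S$-thin* if it is given as a product of $O(\log S)$ integer matrices, each with $O(S)$ rows and columns and with absolute row and column sums $O(1)$.

Products and direct sums of a constant number of $S$-thin matrices are $S$-thin, after padding with identity factors. We use three examples.

1. A 0/1 matrix with $O(S)$ rows, columns and nonzero entries is $S$-thin. Make the required copies of each input by repeated doubling, and then add them in pairs.
2. A diagonal matrix of dimension $O(S)$ with $O(\log S)$-bit integer entries is $S$-thin. Process the bits of each entry using the maps $(x,z)\mapsto(x,2z+dx)$ with $d\in\{0,\pm1\}$.
3. For a fixed integer matrix $V$ with at most $R$ rows and columns, where $R\ge2$, the power $V^{\otimes k}$ is $R^k$-thin. Apply $V$ to one tensor coordinate at a time.

**Lemma 4.5.** *Let $H$ be a nonnegative $S$-thin matrix, whose factors may have signs. Give each column $j$ an $O(\log S)$-bit weight $\lambda_j$. Under the hypothesis of Theorem 1.4, all the values*
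$$\mu_i=\min\{\lambda_j:H_{ij}>0\},\qquad\text{with }\min\emptyset=\infty,$$
*can be computed in $\widetilde O(S^\tau)$ bit operations.*

*Proof.* Replace the weights by their ranks, so that they are positive integers of size $O(S)$. By simultaneous binary search, it suffices to decide whether $\mu_i\le\theta_i$ for all $i$, given thresholds in the same range.

The row sums of $H$ are $S^{O(1)}$. Choose $h=O(\log S)$ so that they are all smaller than $2^{h-1}$. Begin a circuit with a path of $O(hS)$ gates $a_\ell=q^{-\ell}$, and consider
$$z_i=\sum_jH_{ij}\,a_{h\lambda_j}-a_{h\theta_i+1}.$$
If $\mu_i\le\theta_i$, the sum is at least $q^{-h\theta_i}$. Otherwise it is less than $2^{h-1}q^{-h\theta_i-h}$. For $q\ge2$, it follows that $z_i>0$ in the first case and $z_i<0$ in the second.

The map from the $O(S)$ path gates that appear here to $z$ is $[\,I\ \ {-I}\,](H\oplus I)C$, where $C$ is a 0/1 matrix with one nonzero entry per row. This map is $S$-thin, with $D=O(\log S)$ factors. Add one layer of gates for each factor. The circuit has $O(S\log S)$ gates and load at most a constant $\Delta\ge 1$ that does not depend on $q$. Set $q=3\Delta$. The last layer has values $q^{-D}z_i$.

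Lemma 3.4 gives a graph with $O(S\log S)$ edges and integer weights $O(1)$. Replace each edge of weight $w$ by $w$ paths of two unit edges. The old biases, extended by averaging at the new midpoints, remain harmonic and still sum to zero. The comparison bits of this unweighted graph give the signs of all the $z_i$. ∎

*Proof of Theorem 1.4.* Let $T$ be a fixed bilinear map of rank at most $R$ over $\mathbb Q$, with all dimensions at most $R$. Clearing denominators gives integer matrices $U,V,W$ and an integer $c>0$ such that $c\,T(x,y)=W\operatorname{diag}(Ux)Vy$. For a 0/1 vector $x$, the map $y\mapsto c^kT^{\otimes k}(x,y)$ has matrix
$$H=W^{\otimes k}\operatorname{diag}(U^{\otimes k}x)\,V^{\otimes k}. \tag{5}$$
The diagonal entries have $O(k)$ bits. Thus $H$ is $R^k$-thin, and its factors can be constructed in $\widetilde O(R^k)$ bit operations.

**Matrix products.** Let $T$ multiply $d\times d$ matrices, with $d$ chosen so that $\log_dR$ is sufficiently close to $\omega$. Pad so that $n=d^k$. Then (5) is the matrix of $Y\mapsto c^kXY$, which is nonnegative. For a 0/1 matrix $X$ and a matrix $\Lambda$ of $O(\log n)$-bit weights, Lemma 4.5 computes
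$$\min\{\Lambda_{uj}:X_{iu}=1\}\qquad\text{for all }i,j \tag{6}$$
in time $O(n^{\tau\omega+\eta/2})$. For minimum witnesses, take $\Lambda_{uj}=u$ if $Y_{uj}=1$, and $\Lambda_{uj}=n+1$ otherwise.

**Shortest paths.** Zwick's randomized algorithm [Z02] reduces directed unweighted APSP to $O(\log n)$ min-plus products. Each multiplies an $n\times r$ matrix $P$ by an $r\times n$ matrix $Q$, with entries in $\{0,\dots,\ell,\infty\}$ and $r(\ell+1)=O(n\log n)$. For $0\le a\le\ell$, set
$$X_{i,(u,a)}=\mathbf 1[P_{iu}=a],\qquad\Lambda_{(u,a),j}=a+Q_{uj},$$
using a large integer for $\infty$. Then (6) is the min-plus product. Its inner dimension is $O(n\log n)$, so it splits into $O(\log n)$ square instances.

**Convolutions.** Let $T$ multiply polynomials of degree less than $d$. Interpolation gives $R=2d-1$. The map $T^{\otimes k}$ multiplies polynomials in $k$ variables $\zeta_0,\dots,\zeta_{k-1}$. Substituting $\zeta_\ell=\zeta^{d^\ell}$ in the result applies a 0/1 matrix with one nonzero entry per column. Hence the convolution matrix $(c^kx_{i-j})_{i,j}$ for length $n=d^k$ is $n^{\log_d(2d-1)}$-thin. Take $d$ large, and apply Lemma 4.5 with $\lambda_j=j$ if $y_j=1$ and $\lambda_j=n+1$ otherwise. ∎

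## 5 Floating-Point Weights

The hub weights in Lemma 3.4 need not be short floating-point numbers when the coefficients have large exponents. However, large exponents offer an alternative: they can make backward steps negligible.

**Lemma 5.1.** *Let $z=A_D\cdots A_1$, where $A_1$ has one column and every entry of every factor is an integer given as a floating-point number. Let $\Gamma\ge1$ be a power of two that bounds the sum of the absolute values of all these entries, and put $\delta=(2\Gamma)^{-D-1}/8$. There is a connected undirected graph with vertices $s_i$ such that*
$$|\delta^{-D}\beta(s_i)-z_i|\le\tfrac14\qquad\text{for all }i .$$
*It has $2\nu+3$ vertices, where $\nu$ is the total number of rows of the factors. Each weight is either $1$ or $\delta$ times the absolute value of an entry. Given $\Gamma$, the graph can be written down in time nearly linear in its floating-point description.*

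*Proof.* Form layers $0,\dots,D$. Layer $0$ contains only the index $0$, and layer $\ell\ge1$ indexes the rows of $A_\ell$. Let $B$ be the symmetric matrix that has $A_\ell$ and its transpose between layers $\ell$ and $\ell-1$, and zeros elsewhere. Put
$$J=B-\operatorname{diag}(|B|\mathbf 1),\qquad K=I-\delta J .$$
Every excess is exactly $1$. Thus $G(K)$ has the stated weights, and we can build it without computing the diagonal of $K$.

Let $J'$ be $J$ with row $0$ set to zero. Since $\|\delta J'\|_\infty\le2\delta\Gamma\le\frac12$, the series $y=\sum_{k\ge0}(\delta J')^ke_0$ converges. It satisfies the hypothesis of Lemma 3.2.

Let $v$ be index $i$ of layer $D$, and set $s_i=v^+$. Multiplication by $J'$ moves by at most one layer. Hence the terms with $k<D$ vanish at $v$, and the term with $k=D$ is $\delta^Dz_i$. The remaining terms have total absolute value at most $2(2\delta\Gamma)^{D+1}=\delta^D/4$. ∎

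A single edge can now shift a whole row of digits. This lets one vertex hold several rows of a product.

*Proof of Theorem 1.2.* By padding, assume that $N$ is a power of two. Let $n$ be the least power of two that is at least $N^{2/\tau}$. Set $r=N/n$ and $d=n/r$. These are positive integers, and $d=n^2/N\ge N^{4/\tau-1}$. It suffices to multiply $X\in\{0,1\}^{N\times d}$ by $Y\in\{0,1\}^{d\times N}$.

Index the rows of $X$ by $(h,i)$ and the columns of $Y$ by $(g,j)$, where $0\le g,h<r$ and $0\le i,j<n$. Let $w$ be the least integer with $2^w>d$. Define four layers by
$$a_j=2^{wj},\qquad b_{k,g}=\sum_jY_{k,(g,j)}\,a_j,$$
$$u_{k,h}=\sum_g2^{wn(g+rh)}\,b_{k,g},\qquad z_i=\sum_{k,h}X_{(h,i),k}\,u_{k,h}.$$
Each layer has $n$ entries, because $dr=n$. Expanding gives
$$z_i=\sum_{h,g,j}(XY)_{(h,i),(g,j)}\;2^{w(j+ng+nrh)} .$$
The positions $j+ng+nrh$ are distinct. The base-$2^w$ digits of the $z_i$ therefore list all entries of $XY$.

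Apply Lemma 5.1 with $D=4$ and $\log\Gamma=O(r^2n\log n)$. The graph has $8n+3$ vertices, and its weights are powers of two with $O(\log n)$-bit exponents. Call the assumed algorithm with $\epsilon=\delta^4/32$. This gives every $z_i$ with error at most $\frac14+\frac18$, so rounding recovers it. The cost, including construction and decoding, is
$$\widetilde O(n^\tau+n\cdot r^2n)=\widetilde O(N^2).\qquad∎$$

### 5.1 Correct Rounding and Determinants

We use the following form of a theorem of Mahajan and Vinay [MV97]. For an $n\times n$ matrix $M$, one can construct in polynomial time a product $A_D\cdots A_1=\det M$ whose factors have entries in $\{0,\pm1\}\cup\{M_{ij}\}$.

*Proof of Theorem 1.5.* We give a cycle of reductions.

**(a) solves (d).** Multiply $M$ by $2^{2^L}$. This makes its entries integers and changes the determinant by a known power of two. Let $\theta$ be an integer given as a floating-point number. Carry $\theta$ and $1$ through the product for $\det M$ in two extra coordinates, and append one more factor to obtain
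$$z=2\det M-2\theta+1 .$$
This integer is odd, and it is positive exactly when $\det M\ge\theta$. By Lemma 5.1, it has the sign of a bias. The exponents of $\Gamma$ and $\delta$ have polynomially many bits, so the graph has polynomial size.

Comparisons with $0$ and $1$ determine the sign of $\det M$, including whether it is zero. If it is negative, negate a row. The binary length of $|\det M|$ is at most $2^L\operatorname{poly}(n)$. Binary search therefore finds that length and the first $L+2$ bits with polynomially many comparisons.

**(d) solves (c).** Use Cramer's rule, with a constant number of extra bits of precision.

**(c) solves (b).** Given a floating-point threshold $\theta$, introduce a variable $x_v$ for every vertex, a variable $d_{uv}$ for every edge, and one more variable $g$. Impose
$$x_t=1,\qquad x_p=0,\qquad d_{uv}=x_u-x_v,\qquad g=x_s-\theta x_t,$$
$$\sum_vw(u,v)\,d_{uv}=0\qquad(u\ne t,p).$$
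This square system has floating-point coefficients. It is nonsingular by uniqueness of harmonic functions, and its right-hand side is a standard basis vector. Thus $g=\mathbb P(s,t,p)-\theta$ is an entry of the inverse, and (c) gives its sign.

A nonzero escape probability is at least the probability of one simple path, which is at least $(2^{-2^{L+2}}/n)^n$. After testing $\theta=0$, binary search on the exponent and then on the significand finds the correctly rounded value in polynomially many steps.

**(b) solves (a).** The rounded value is at least $1/2$ exactly when the true value is.

Finally, let $M$ be an $n\times n$ matrix whose entries are $0$, $\pm1$, or variables $x_0,x_1,\dots$. Its determinant has degree at most $n$ in each variable, and integer coefficients of absolute value at most $n!$. The substitution $x_i=\zeta^{(n+1)^i}$ keeps distinct monomials distinct. If the resulting polynomial is nonzero, its leading term dominates at the least power of two $\zeta>n!+1$. At that point every entry of $M$ is a floating-point number of polynomial length, so one call to (d) decides whether $\det M$ is identically zero. ∎
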